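# How many trajectories are many? Noise rank replaces dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Linear regression on $m$ independent length-$T$ trajectories of an $n$-dimensional linear dynamical system is known to match the error rate of $mT$ independent examples once $m\gtrsim n$. This requirement is sharp when noise enters every coordinate. We ask whether the $n$ in it counts states or noise sources, and we show that it counts noise sources.

Suppose the system starts at rest and its Gaussian process noise has rank $d$. For scalar labels with independent standard Gaussian noise, the minimax risk over all such systems is $n/((m-\Theta(d))T)$ when $m\gtrsim d$, and it is infinite when $m\le d+1$. The upper bound has no logarithms and assumes nothing about the spectrum of the dynamics. In particular, a universal number of trajectories suffices for autoregressive covariates of every order, including explosive ones. The known many-trajectory rate for system identification also holds from $m\gtrsim d$ onward.

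The proof bounds the negative moments of every fixed compression of a triangular Gaussian Toeplitz Gram matrix. It rests on the observation that the generalized Schur algorithm maps white noise to white noise.

## 1 Introduction

Sequential data is often collected by running a system, resetting it, and running it again. Examples within a run can be strongly dependent, while separate runs are independent. Resets are usually the expensive part of such an experiment, so it matters how many are needed.

Tu, Frostig and Soltanolkotabi [TFS22] study this question for linear regression. Their central example is the linear dynamical system (LDS)

$$x_0=0,\qquad x_t=Ax_{t-1}+Bw_t,\qquad y_t=W_\star x_t+\xi_t,\tag{1.1}$$

with states $x_t\in\mathbb R^n$, labels $y_t\in\mathbb R^p$, and iid standard Gaussian vectors $w_t$. They prove that, given $m\gtrsim n$ trajectories of length $T$, least squares has risk of order $pn/(mT)$ for every controllable pair $(A,B)$. They also prove that a random walk loses a factor of $n/m$ when $m\lesssim n$. The boundary between *few* and *many* trajectories is accordingly drawn at $m\asymp n$.

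Their random walk has $B=I_n$, so $n$ is both the number of states and the number of independent noise sources. In many models these two numbers are far apart. An autoregression of order $n$ has $n$ states and one source, and so does a large mechanical structure shaken at a single point. Which of the two numbers determines when trajectories are many?

One might expect fewer sources to make learning harder. Indeed, the few-trajectory upper bounds of [TFS22] assume that $B$ has full row rank, in view of hardness results for under-excited systems [TP21]. For prediction risk, we find that fewer sources call for fewer resets. In the following summary, $d=\operatorname{rank}B$ and the label noise has unit scale.

**Theorem 1.1** (informal; dependence costs $O(d)$ trajectories). *There is a universal constant $C$ such that, for every $A$, $n$ and $T$, least squares under independent Gaussian label noise has risk at most $pn/((m-Cd)T)$ whenever $m>Cd$.*

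No estimator has worst-case risk below $pn/(mT)$, even if all $mT$ examples are drawn independently from their marginals. Thus $m$ dependent trajectories are worth at least as much as $m-Cd$ fully decorrelated ones. In the worst case, this loss has the right order.

**Theorem 1.2** (informal; matching lower bound). *The minimax risk over systems with $n$ states and $d$ sources is infinite if $m\le d+1$. Otherwise it is at least $pn/((m-d/2)T)$.*

The analysis also covers label noise that feeds back into later covariates, as it does in system identification.

**Theorem 1.3** (informal; noise with feedback). *Under sub-Gaussian martingale label noise, least squares has risk $O(pn/(mT))$ if $p\gtrsim n$ and $m\gtrsim d$. This includes system identification. For arbitrary $p$, the same rate holds if $m\gtrsim(d+\log n)\log^2(en)$.*

## 2 Related work

For independent examples, Mourtada [Mou22] identifies the minimax risk with an expected inverse trace and bounds it through the lower tail of the sample covariance. We follow that strategy, including a second-order expansion of the inverse.

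**Multiple trajectories.** The closest result is [TFS22, Theorem 5.5], which requires $m\gtrsim n$ whatever the rank of $B$. It improves on [DMM+20], where only one transition per trajectory is used. Zhou and Tu [ZT26] obtain instance-optimal parameter errors for nonsingular process noise, assuming either strict stability or $m\gtrsim n$. Shekhtman et al. [SZZ+25] treat more general likelihoods. To our knowledge, no earlier result gives the rate $pn/(mT)$ uniformly over $A$ and $T$ with $m=o(n)$, even when $d=1$.

**A single trajectory.** The bounds of [SMT+18, SR19] restrict the spectrum of $A$ and need a system-dependent burn-in time. Repeated explosive roots are a known obstruction [PM13], and our lower bound uses them too. The exponential hardness result of Tsiamis and Pappas [TP21] concerns unweighted parameter error. It is compatible with our bounds because the state covariance can have exponentially small eigenvalues. Exact asymptotics are available when the space-time covariance is separable [AZP24, MH24], which is generally not the case in (1.1).

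**Toeplitz designs.** Tall random Toeplitz matrices arise when estimating a short impulse response from a long record [OO19, DMR21]. Those analyses need the record to be longer than the response by logarithmic factors. Since we do not assume stability, our responses are as long as the record, and our Toeplitz matrices are triangular. Zheng and Li [ZL20] analyze this triangular design with $m\gtrsim dT$ trajectories.

It is classical in multichannel deconvolution that a filter with spare channels can be inverted when the channels share no zeros [MK88]. Our proof can be viewed as a quantitative, random version of that fact. The recursion we use is the generalized Schur algorithm; see [KS95]. Its probabilistic analysis here is in the spirit of Gaussian bidiagonalization [DE02] and of Burke's theorem for queues [Bur56].

## 3 Problem formulation

**Notation.** The letter $C$ denotes a universal positive constant that may change from line to line. We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_{S_u}$ for the Schatten norm. For a random matrix, $\|M\|_{L^u}=(\mathbb E\|M\|^u)^{1/u}$. A *standard* Gaussian matrix has iid entries, distributed as $N(0,1)$ in the real case and as $(g+\mathrm ig')/\sqrt2$, with $g,g'$ independent $N(0,1)$, in the complex case. Negative powers of a singular positive semidefinite matrix are assigned trace $+\infty$.

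### 3.1 Regression model

We use the setting of [TFS22]. The learner sees $m$ independent copies of $(x_t,y_t)_{t=1}^T$, where $y_t=W_\star x_t+\xi_t$ and $W_\star\in\mathbb R^{p\times n}$. We consider two noise models.

- **(G)** The $\xi_t$ are iid $N(0,\sigma_\xi^2I_p)$ and independent of the covariates.
- **(M)** Given $x_1,\dots,x_t,\xi_1,\dots,\xi_{t-1}$, the vector $\xi_t$ is centered and $\sigma_\xi$-sub-Gaussian in every unit direction.

Model (G) is a special case of (M). Let $\Gamma_t=\frac1t\sum_{s\le t}\mathbb E[x_sx_s^{\mathsf T}]$. The risk of a predictor $\hat f$ over a fresh trajectory of length $T'$ is

$$L(\hat f;T')=\frac1{T'}\sum_{t\le T'}\mathbb E\|\hat f(x_t)-W_\star x_t\|^2.$$

For a linear predictor $\hat W$, this equals $\|(\hat W-W_\star)\Gamma_{T'}^{1/2}\|_F^2$.

Let $X\in\mathbb R^{mT\times n}$ and $\Xi\in\mathbb R^{mT\times p}$ stack the covariates and the label noise. The ordinary least-squares (OLS) estimator satisfies $\hat W_{m,T}-W_\star=\Xi^{\mathsf T}X(X^{\mathsf T}X)^{-1}$. We assume $\Gamma_T\succ0$ throughout and set

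$$\tilde X=X(mT\,\Gamma_T)^{-1/2},\qquad \hat\Sigma=\tilde X^{\mathsf T}\tilde X,$$

so that $\mathbb E\hat\Sigma=I_n$.

### 3.2 Minimax risk

For a family $\mathcal P$ of covariate laws, let $\mathsf R^{\mathsf g}(m,T;\mathcal P)$ be the minimax risk under (G) with $T'=T$. The worst case is taken over $\mathcal P$ and $W_\star$. As in [Mou22] and [TFS22, Lemma 6.1],

$$\mathsf R^{\mathsf g}(m,T;\mathcal P)=\frac{\sigma_\xi^2p}{mT}\,\sup_{\mathcal P}\mathbb E\operatorname{tr}\hat\Sigma^{-1}\ \ge\ \frac{\sigma_\xi^2pn}{mT}.\tag{3.1}$$

Indeed, OLS attains the middle expression. Conversely, a prior on $W_\star$ with iid $N(0,\tau)$ entries has Bayes risk $\sigma_\xi^2p\,\mathbb E\operatorname{tr}[\Gamma_T(X^{\mathsf T}X+\sigma_\xi^2\tau^{-1}I)^{-1}]$, and we let $\tau\to\infty$. The final inequality is Jensen's.

## 4 Processes with $d$ sources: definition and examples

Our upper bounds use only linearity and time invariance.

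**Definition 4.1.** A covariate process *has $d$ sources* if it is distributed as

$$x_t=\sum_{k=0}^{t-1}H_kw_{t-k},$$

where the $H_k\in\mathbb R^{n\times d}$ are deterministic and the $w_t$ are iid $N(0,I_d)$.

No growth or decay condition is placed on the $H_k$. The covariance of $x_t$ increases with $t$, so $\Gamma_{T'}\preceq\Gamma_T$ whenever $T'\le T$.

**Example 4.2** (linear dynamical systems). The process (1.1) has $d=\operatorname{rank}B$ sources. To see this, factor $BB^{\mathsf T}=B_0B_0^{\mathsf T}$ with $B_0\in\mathbb R^{n\times d}$ and take $H_k=A^kB_0$. Here $\Gamma_T\succ0$ means that $(A,B)$ is controllable within $T$ steps.

**Example 4.3** (autoregressions). The vector of $n$ lags of a scalar Gaussian autoregression started at rest has one source, wherever its roots lie. In this case $\Gamma_T\succ0$ exactly when $T\ge n$.

**Example 4.4** (filter banks). Applying causal time-invariant linear filters to a process with $d$ sources gives another such process. This covers lagged partial observations, exponential averages and fractional integrals.

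## 5 Risk upper bounds

All of our upper bounds follow from one spectral estimate.

**Lemma 5.1** (negative moments). *There are universal constants $c_0,c_1\ge1$ with the following property. If the covariates have $d$ sources, $q\ge1$, and $m\ge c_0q^2(d+q)$, then*

$$\mathbb E\operatorname{tr}\hat\Sigma^{-q}\le c_1^q\,n.$$

The requirement on $m$ involves neither $n$, nor $T$, nor the filters. Under (G), the lemma yields the risk with its exact leading constant.

**Theorem 5.2** (independent label noise). *There is a universal constant $c_2$ with the following property. If the covariates have $d$ sources, (G) holds, $T'\le T$, and $m>c_2d$, then*

$$\mathbb E\,L(\hat W_{m,T};T')\le\frac{\sigma_\xi^2pn}{(m-c_2d)\,T}.$$

The lower bound in (3.1) applies to every covariate law. In particular, it applies to the decorrelated baseline $\mathsf{Ind\text{-}LDS\text{-}LS}$ of [TFS22]. Hence, system by system, the minimax risk of the dependent problem is at most $1+O(d/m)$ times that of its baseline.

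**Theorem 5.3** (label noise with feedback). *There are universal constants $c_3,c_4$ with the following property. If the covariates have $d$ sources, (M) holds, $T'\le T$, $q\ge2$, and $m\ge c_3q^2(d+q)$, then*

$$\mathbb E\,L(\hat W_{m,T};T')\le c_4\,\frac{\sigma_\xi^2pn}{mT}\,\max\Big\{1,\frac np\Big\}^{1/q}.$$

Taking $q=2$, or $q=\max\{2,\log(n/p)\}$, gives the two parts of Theorem 1.3. The table compares the sufficient conditions for the rate $\sigma_\xi^2pn/(mT)$.

| Label noise | [TFS22] | This paper |
|---|---|---|
| (G), any $p$ | $m\gtrsim n$ | $m\gtrsim d$ |
| (M), $p\gtrsim n$ | $m\gtrsim n$ | $m\gtrsim d$ |
| (M), any $p$ | $m\gtrsim n$ | $m\gtrsim(d+\log n)\log^2(en)$ |

### 5.1 Upper bounds for system identification

Take $y_t=x_{t+1}$ in (1.1), so that $W_\star=A$. By Example 4.2, we may assume that $B$ has $d$ columns. The OLS error is then $B$ times the OLS error of a regression with the $d$-dimensional noise $w_{t+1}$. Theorem 5.3 with $p=d$ gives the following.

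**Corollary 5.4.** *If $\operatorname{rank}B=d$, $q\ge2$, and $m\ge c_3q^2(d+q)$, then*

$$\mathbb E\|(\hat A-A)\Gamma_T^{1/2}\|_F^2\le c_4\|B\|^2\,\frac{dn}{mT}\Big(\frac nd\Big)^{1/q}.$$

*In particular, $m\gtrsim d$ implies $\mathbb E\|\hat A-A\|_F^2\le c_4\|B\|^2n^2/(mT\lambda_{\min}(\Gamma_T))$.*

The last bound is the one that [TFS22, Theorem 5.4] provides for $m\gtrsim n$.

## 6 Risk lower bounds

Let $\mathcal P_{n,d}$ consist of the laws of (1.1) with $B\in\mathbb R^{n\times d}$ and $\Gamma_T\succ0$. The last condition forces $n\le dT$.

**Theorem 6.1.** *Let $d\le n\le dT$. If $m\le d+1$, then $\mathsf R^{\mathsf g}(m,T;\mathcal P_{n,d})=\infty$. If $m\ge d+2$, then*

$$\mathsf R^{\mathsf g}(m,T;\mathcal P_{n,d})\ge\frac{\sigma_\xi^2pn}{(m-d/2)\,T}.$$

*When $d$ divides $n$, the term $d/2$ can be replaced by $d$.*

Since (G) is a special case of (M), these lower bounds also hold for the minimax risk defined in [TFS22]. Under (G), Theorems 5.2 and 6.1 determine both the threshold and the second-order term up to universal constants, for every admissible $(n,d,T)$.

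**Remark 6.2** (both structural assumptions are needed). Suppose that $x_0\sim N(0,I_n)$ and $x_t=x_{t-1}$, with no process noise at all. Then $m\hat\Sigma$ is an $n\times n$ Wishart matrix with $m$ degrees of freedom, so the risk is infinite for $m\le n+1$.

A time-varying system can imitate this from rest with a single source. Take $T=n+1$, let $x_t=x_{t-1}+e_tw_t$ for $t\le n$, and let $x_T=\theta x_n$. As $\theta\to\infty$, the matrix $m\hat\Sigma$ converges to a Wishart matrix of the same kind. By Fatou's lemma, the risk is again unbounded for $m\le n+1$.

## 7 Key proof ideas

Complete proofs of the upper bounds are in Appendix A, and the lower bound is proved in Appendix B. Both start from an exact representation of $\hat\Sigma$.

**Additional notation.** For a matrix power series $G(z)=\sum_{k\ge0}G_kz^k$, let $M_G$ be the block lower triangular matrix with blocks $(M_G)_{jt}=G_{j-t}$ for $1\le t\le j\le T$. We identify a block vector $(f_j)$ with the polynomial $\sum_{j=1}^Tf_jz^j$. Then $M_G$ multiplies by $G$ and discards exponents above $T$. Put $\mathcal D=\operatorname{diag}(I_d,2I_d,\dots,TI_d)$.

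### 7.1 Every system is a compression of one random matrix

Let $\mathcal W(z)$ be the $d\times m$ series whose $k$-th coefficient has columns $w_{k+1}^{(1)},\dots,w_{k+1}^{(m)}$. Let $V\in\mathbb R^{dT\times n}$ have $j$-th block $\sqrt j\,H_{T-j}^{\mathsf T}(T\Gamma_T)^{-1/2}$. Since $T\Gamma_T=\sum_jjH_{T-j}H_{T-j}^{\mathsf T}$, we have $V^{\mathsf T}V=I_n$.

The $t$-th block column of $V^{\mathsf T}\mathcal D^{-1/2}M_{\mathcal W}$ lists the vectors $(T\Gamma_T)^{-1/2}x_{T+1-t}^{(i)}$ for $i\le m$. Therefore

$$\hat\Sigma=\tfrac1m\,V^{\mathsf T}\mathcal D^{-1/2}M_{\mathcal W}M_{\mathcal W}^{\mathsf T}\mathcal D^{-1/2}V.\tag{7.1}$$

The system enters only through the isometry $V$, and we prove Lemma 5.1 for every isometry.

### 7.2 Upper bounds

At a single frequency, $\mathcal W$ acts as a $d\times m$ Gaussian matrix, which is well conditioned once $m\gtrsim d$. This suggests the threshold. However, a right inverse of $M_{\mathcal W}$ cannot be assembled frequency by frequency, because its output may contain only positive exponents. Moreover, a union bound over frequencies would bring in $T$.

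We construct approximate right inverses instead. To produce a target $z^j$, we cancel the error terms across the next $k$ dyadic ranges of exponents and then stop. This costs a factor $(1+\varepsilon)^k$ in norm, where $\varepsilon$ is small when $m/d$ is large. The remaining error maps about $j$ coordinates into about $2^kj$ coordinates. Once it is spread evenly, a fixed direction sees only a $2^{-k}$ fraction of it. This gain outweighs the cost, and varying $k$ bounds the number of small eigenvalues of $\hat\Sigma$ at every level.

The difficulty is that all scales reuse the same trajectories. The Schur algorithm supplies the independence that we need (Lemma A.3). With it, we can expand the approximate inverse over paths and bound each term (Lemma A.4).

### 7.3 Lower bounds

For strongly explosive systems, the range of $V$ approaches the first $n$ coordinates. The block Cholesky pivots of the limiting matrix are exactly Wishart, again by Lemma A.3, and their inverse moments give the bound.

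## 8 Concluding remarks

For time-invariant linear systems started at rest, the worst-case price of dependence is a number of trajectories proportional to the rank of the noise. The state dimension affects the risk only through the number of unknown parameters.

Three questions remain open. We have not determined the best constant $c_2$, and the value from our proof is large. Under feedback with $p\ll n$, we do not know whether the factor $(n/p)^{1/q}$ can be removed when $m\asymp d$. Finally, Lemma A.3 relies on rotation invariance, so non-Gaussian process noise would need a different argument.

## A Analysis for upper bounds

### A.1 Preliminaries

We write $[F]_j$ for the coefficient of $z^j$ in $F$, and $\int$ for the average over $|z|=1$. Infinite series are treated formally, and only Laurent polynomials are evaluated on the circle. The *scale* of a positive integer $t$ is $\lfloor\log_2t\rfloor$, and $I_l$ denotes the set of integers of scale $l$.

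**Lemma A.1.** *Let $Z$ be a standard complex Gaussian $d\times\nu$ matrix, and let $u\ge1$.*

*(a) $\|Z\|_{L^u}\le C\sqrt{d+\nu+u}$.*

*(b) If $\nu\ge4d$ and $u\le\nu/4$, then $\|(ZZ^*)^{-1/2}\|_{L^u}\le C/\sqrt\nu$.*

*Proof.* Part (a) is standard [Ver18, Theorem 4.4.5].

For (b), the real part of $\sqrt2Z^*(x+\mathrm iy)$ is $Z_0^{\mathsf T}(x;y)$, where $Z_0$ is a standard real Gaussian $2d\times\nu$ matrix. Hence $\|(ZZ^*)^{-1/2}\|\le\sqrt2\|Z_0^\dagger\|$. With $\nu'=\nu-2d+1>\nu/2$, [HMT11, Proposition A.3] gives

$$\mathbb P(\|Z_0^\dagger\|\ge t)\le\big(e\sqrt\nu/(\nu't)\big)^{\nu'}.$$

Thus $\mathbb P(\sqrt\nu\|Z_0^\dagger\|\ge2ex)\le x^{-\nu/2}$ for $x\ge1$. Integrating this tail proves the claim. ∎

We also use the self-normalized martingale inequality of [APS11], in the vector form of [SR19, Proposition 8.2], applied to the concatenated trajectories.

**Lemma A.2.** *Under (M), for each $t>0$, with probability at least $1-e^{-t}$,*

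$$\|(I+\hat\Sigma)^{-1/2}\tilde X^{\mathsf T}\Xi\|^2\le8\sigma_\xi^2\big(p\log5+\tfrac12\log\det(I+\hat\Sigma)+t\big).$$

### A.2 The Schur algorithm on white noise

Let $G=\sum_{k\ge0}G_kz^k$ have iid standard Gaussian $d\times\mu$ coefficients, real or complex, with $\mu\ge d$. Set $G^{(0)}=G$. Given $G^{(a)}$, let $Y_a=G_0^{(a)}$ and $\Delta_a=Y_aY_a^*$. Let $P_a=Y_a^\dagger Y_a$ be the orthogonal projector onto the row space of $Y_a$, and put $P_a^\perp=I-P_a$. Define

$$G^{(a+1)}=G^{(a)}(P_a+z^{-1}P_a^\perp).$$

Since $Y_aP_a^\perp=0$, this is again a power series, with coefficients

$$G_k^{(a+1)}=G_k^{(a)}P_a+G_{k+1}^{(a)}P_a^\perp.\tag{A.1}$$

In particular,

$$\Delta_{a+1}=\Delta_a+G_1^{(a)}P_a^\perp(G_1^{(a)})^*,\tag{A.2}$$

so every $Y_a$ has rank $d$ almost surely. By induction, $G_k^{(a)}$ is a function of $G_0,\dots,G_{a+k}$. Moreover $G^{(a)}=G\,\Theta_a$, where

$$\Theta_a=(P_0+z^{-1}P_0^\perp)\cdots(P_{a-1}+z^{-1}P_{a-1}^\perp)$$

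has exponents in $[-a,0]$ and is unitary on $|z|=1$.

For $b\ge1$, let $\mathcal F_{a,b}=\sigma(G_k^{(i)}:i\le a,\ k<b)$. These $\sigma$-algebras increase in both indices.

**Lemma A.3** (white noise is preserved).

*(a) The matrices $(G_k^{(a)})_{k\ge b}$ are iid standard Gaussian and independent of $\mathcal F_{a,b}$.*

*(b) The matrices $\Delta_0,\ \Delta_1-\Delta_0,\ \Delta_2-\Delta_1,\dots$ are independent and Wishart. The first has $\mu$ degrees of freedom, and each of the others has $\mu-d$.*

*Proof.* We prove (a) by induction on $a$. The case $a=0$ is immediate.

Condition on $\mathcal F_{a,b}$, which determines $P_a$. By the induction hypothesis, the pieces $G_k^{(a)}P_a$ and $G_k^{(a)}P_a^\perp$ for $k\ge b$ are then mutually independent. Formula (A.1) builds $(G_k^{(a+1)})_{k\ge b}$ from disjoint pairs of complementary pieces, so these matrices are iid standard Gaussian. They do not use the piece $G_b^{(a)}P_a^\perp$. Since (A.1) also shows that $\mathcal F_{a+1,b}\subseteq\mathcal F_{a,b}\vee\sigma(G_b^{(a)}P_a^\perp)$, the induction is complete.

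Part (b) follows from (A.2) and part (a) with $b=1$. ∎

### A.3 Dividing by a random power series

In this subsection and the next, $G$ is complex.

**Lemma A.4.** *There are universal constants $C_1,C_2$ with the following property. Let $u\ge1$ and $\mu\ge C_1(d+u)$, and put*

$$\varepsilon=C_2\sqrt{(d+u)/\mu},\qquad\beta_0=1,\qquad\beta_i=\varepsilon(1+\varepsilon)^{i-1}\quad(i\ge1).$$

*Fix integers $l\ge0$ and $k\ge2$, and let $J=2^{l+k+1}$. There are $\mu\times d$ Laurent polynomials $U_{l,0},\dots,U_{l,k-1}$, depending only on $G_0,\dots,G_{J-1}$, such that, with $U_l=\sum_iU_{l,i}$:*

*(a) $GU_l-I$ has only exponents $\ge J/4$;*

*(b) for $j\in I_l$, the exponents of $z^jU_{l,i}$ lie in $[2^{l+i-1},2^{l+i+2})$;*

*(c) for each $|z|=1$, we have $\|U_{l,i}(z)\|_{L^u}\le C\beta_i/\sqrt{\mu2^l}$.*

*Proof.* **Construction.** For each scale $\ell\ge0$, put $a_\ell=\lfloor2^{\ell-1}\rfloor$ and $\Phi_\ell=\Theta_{a_\ell}Y_{a_\ell}^\dagger$. Then

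$$G\Phi_\ell=I-\sum_{s\ge0}r_{\ell,s},\qquad r_{\ell,s}=-\sum_{j\in I_s}G_j^{(a_\ell)}Y_{a_\ell}^\dagger z^j.\tag{A.3}$$

A *path* $\pi$ is a finite sequence of integers that starts at $2^l$ and increases by powers of two. It may have no steps. A step from $t$ to $t+2^s$ has *type* $(\ell,s)$, where $\ell$ is the scale of $t$. Let $t_\pi$ be the endpoint of $\pi$ and $\ell_\pi$ its scale. Let $r_\pi$ be the product of the factors $r_{\ell,s}$ over the steps, with later steps on the left. The exponents of $r_\pi$ lie in $[t_\pi-2^l,\,2(t_\pi-2^l)]$. Define

$$U_{l,i}=\sum_{\pi:\ \ell_\pi=l+i}\Phi_{\ell_\pi}r_\pi.$$

By (A.3), $G\Phi_{\ell_\pi}r_\pi$ equals $r_\pi$ minus the sum of $r_{\pi'}$ over all one-step extensions $\pi'$ of $\pi$. Hence $GU_l$ telescopes. What remains is $I$, together with terms for which $t_{\pi'}\ge2^{l+k}$. Their exponents are at least $2^{l+k}-2^l\ge J/4$, which proves (a).

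For $j\in I_l$, the exponents of $z^j\Phi_{\ell_\pi}r_\pi$ are at least $t_\pi-a_{\ell_\pi}$ and less than $2t_\pi$. This proves (b). The construction uses $G_j^{(a)}$ only for $a\le2^{l+k-2}$ and $j<2^{l+k}$, so it depends only on $G_0,\dots,G_{J-1}$.

**Bounds on the factors.** For (c), fix $|z|=1$. With the convention $\Delta_{a_{-1}}=0$, define

$$\eta_\ell=\sqrt{\mu2^\ell}\,\big\|(\Delta_{a_\ell}-\Delta_{a_{\ell-1}})^{-1/2}\big\|,\qquad Z_{\ell,s}=2^{-s/2}\Big\|\sum_{j\in I_s}G_j^{(a_\ell)}Y_{a_\ell}^*\Delta_{a_\ell}^{-1/2}z^j\Big\|.$$

Since $Y_a^\dagger=Y_a^*\Delta_a^{-1}$ and $\Theta_a(z)$ is unitary,

$$\|\Phi_\ell(z)\|\le\frac{\eta_\ell}{\sqrt{\mu2^\ell}},\qquad\|r_{\ell,s}(z)\|\le\frac{2^{(s-\ell)/2}}{\sqrt\mu}\,\eta_\ell Z_{\ell,s}.\tag{A.4}$$

By Lemma A.3(b), the $\eta_\ell$ are independent, and the Wishart matrix defining $\eta_\ell$ has at least $2^\ell\mu/8$ degrees of freedom. If $C_1\ge96$, Lemma A.1(b) gives

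$$\|\eta_\ell\|_{L^{3u2^\ell}}\le C.\tag{A.5}$$

The matrix $Y_a^*\Delta_a^{-1/2}$ is an $\mathcal F_{a,1}$-measurable isometry. By Lemma A.3(a), $Z_{\ell,s}$ is therefore distributed as the norm of a standard Gaussian $d\times d$ matrix. It is independent of $\mathcal F_{a_\ell,2^s}$ and measurable with respect to $\mathcal F_{a_\ell,2^{s+1}}$. Consequently,

$$\text{the }Z_{\ell,s}\text{ are independent along any sequence in which }\ell\text{ and }s\text{ both strictly increase.}\tag{A.6}$$

**One path.** Fix a path. Call a step *internal* if it stays in its scale, and an *exit* otherwise. Let $\kappa_\ell$ be the number of internal steps at scale $\ell$. Their lengths sum to less than $2^\ell$, so $\kappa_\ell+1\le2^\ell$.

We assign an integer *offset* $v$ to each step of type $(\ell,s)$.

- An exit that lands in scale $\ell'$ has offset $v=s-\ell'\le0$.
- An internal step has offset $v=s-\bar s_\ell$, where $\bar s_\ell=\ell-\lfloor\log_2\kappa_\ell\rfloor$.

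When $\kappa_\ell\ge1$, we have $\kappa_\ell/2<2^{\ell-\bar s_\ell}\le\kappa_\ell$. Hence the internal steps at scale $\ell$ satisfy

$$\sum2^v\le\kappa_\ell,\qquad2^{(s-\ell)/2}\le2^{v/2}\sqrt{2/\kappa_\ell}.\tag{A.7}$$

After applying (A.4), we split the random factors into three products and bound each in $L^{3u}$.

*The factors $\eta_\ell$.* Each visited scale contributes $\eta_\ell^{\kappa_\ell+1}$. By independence and (A.5), their product has norm at most $C^{1+\#\text{steps}}$.

*The factors $Z$ of the exits.* Exits with a common offset are independent by (A.6). Apply Hölder's inequality across offsets with exponents $4(1+|v|)^2$, whose reciprocals sum over $v\in\mathbb Z$ to less than one. By Lemma A.1(a), each exit contributes at most $C(1+|v|)\sqrt{d+u}$.

*The factors $Z$ of the internal steps.* Consider only scales with $\kappa_\ell\ge1$. Let the *height* $h_\ell\ge1$ be the greatest length of a sequence $\ell=\ell_1<\ell_2<\cdots$ of such scales along which $\bar s$ is nonincreasing. If $\ell<\ell'$ have equal heights, then $\bar s_\ell<\bar s_{\ell'}$. So, by (A.6), the variables $Z_{\ell,\bar s_\ell+v}$ with a given height $h$ and a given offset $v$ are independent. Each occurs at most $\kappa_\ell$ times.

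Apply Hölder's inequality across the pairs $(h,v)$ with exponents $2^h\cdot4(1+|v|)^2$. By Lemma A.1(a), an internal step at scale $\ell$ contributes at most

$$C\sqrt{d+u\,2^{h_\ell}(1+|v|)^2\kappa_\ell}\ \le\ C\,2^{h_\ell/2}(1+|v|)\sqrt{\kappa_\ell(d+u)}.$$

The heights cost only a constant per step. Indeed, $h_\ell$ is at most the number of scales $\ell'\ge\ell$ with $\bar s_{\ell'}\le\bar s_\ell$. For each such pair,

$$\kappa_\ell<2^{\ell-\bar s_\ell+1}\le2^{\ell-\ell'+1}\kappa_{\ell'}.$$

Summing over $\ell\le\ell'$ gives $\sum_\ell\kappa_\ell h_\ell\le4\sum_{\ell'}\kappa_{\ell'}$.

Now combine the three products by Hölder's inequality. The factors $\sqrt{\kappa_\ell}$ cancel against (A.7). An exit has weight $2^{(s-\ell)/2}=2^{v/2}2^{(\ell'-\ell)/2}$, and the second factors telescope against the bound on $\Phi_{\ell_\pi}$. With $\delta=C\sqrt{(d+u)/\mu}$, we obtain

$$\|\Phi_{\ell_\pi}(z)r_\pi(z)\|_{L^u}\le\frac C{\sqrt{\mu2^l}}\prod_{\text{steps}}\delta\,(1+|v|)\,2^{v/2}.\tag{A.8}$$

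**Summing over paths.** A path is determined by its visited scales, the numbers $\kappa_\ell$, and its ordered list of offsets. Summing the factor in (A.8) over the offset of one exit gives at most $C\delta$. For a scale with $\kappa$ internal steps, (A.7) gives $1\le e^\kappa\prod e^{-2^v}$. The sum over their offsets is therefore at most

$$\Big(e\delta\sum_{v\in\mathbb Z}(1+|v|)2^{v/2}e^{-2^v}\Big)^\kappa\le(C\delta)^\kappa.$$

If $C_1$ is large enough, the sum of this over $\kappa\ge0$ is at most $2$. This proves (c) for $i=0$.

For $i\ge1$, there are $\binom{i-1}{g-1}$ choices of visited scales with $g$ exits. The sum of the products in (A.8) is then at most

$$2\sum_{g=1}^i\binom{i-1}{g-1}(2C\delta)^g=2\varepsilon(1+\varepsilon)^{i-1},\qquad\varepsilon:=2C\delta.$$

This proves (c). ∎

### A.4 An approximate right inverse

Let $G'$ be an independent copy of $G$, let $\mathbf G=[\,G\ \ G'\,]$, and define

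$$K=\mu^{-1/2}\mathcal D^{-1/2}M_{\mathbf G}.$$

The second copy is used to spread the error left by Lemma A.4 evenly over the exponents.

**Lemma A.5.** *Let $u\ge1$ and $\mu\ge C_1(d+4u)$, and let $k\ge2$ be an integer. Put $\varepsilon=C_2\sqrt{(d+4u)/\mu}$ and $\Lambda=(1+\varepsilon)^k$. There are random matrices $N$ and $R$ with $KN=I-R$ such that:*

*(a) $\mathbb E\|NV\|_{S_{2u}}^{2u}\le(C\Lambda)^{2u}n$ for every deterministic isometry $V\in\mathbb C^{dT\times n}$;*

*(b) every diagonal $d\times d$ block of $RR^*$ has expected trace at most $Cd\Lambda^22^{-k}$.*

*Proof.* **Spreading the error.** Fix $l$ and apply Lemma A.4 with $4u$ in place of $u$. Since $\sum_{i<k}\beta_i\le\Lambda$, we have $\|U_l(z)\|_{L^{4u}}\le C\Lambda/\sqrt{\mu2^l}$. Split $G=G_{<J}+G_{\ge J}$ by exponent, put $b=J/8$, and define

$$\rho=G_{<J}U_l-I,\qquad F=\frac1{\mu b}\sum_{s=0}^{b-1}(G'_s)^*z^{-s},\qquad E=G'F-I.$$

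By Lemma A.4(b), $U_l$ has exponents in $[-2^{l-1},J)$. Together with Lemma A.4(a), this shows that $\rho$ has exponents in $[J/4,2J)$. For $|z|=1$, Lemma A.1(a) and Hölder's inequality give

$$\|\rho(z)\|_{L^{2u}}\le C\Lambda2^{k/2},\qquad\|F(z)\|_{L^{2u}}\le C/\sqrt{\mu b}.\tag{A.9}$$

Define $2\mu\times d$ Laurent polynomials by

$$\mathbf U_{l,i}=\begin{bmatrix}U_{l,i}\\0\end{bmatrix}\quad(i<k),\qquad\mathbf U_{l,k}=\begin{bmatrix}0\\-F\rho\end{bmatrix},$$

and redefine $\beta_k=\Lambda$. Since $F$ and $\rho$ are independent, for all $0\le i\le k$, $|z|=1$ and $j\in I_l$,

$$\|\mathbf U_{l,i}(z)\|_{L^{2u}}\le\frac{C\beta_i}{\sqrt{\mu2^l}},\qquad z^j\mathbf U_{l,i}\text{ has exponents in }[2^{l+i-2},2^{l+i+3}).\tag{A.10}$$

Furthermore,

$$\mathbf G\sum_{i=0}^k\mathbf U_{l,i}=I-Q_l,\qquad Q_l=E\rho-G_{\ge J}U_l,$$

and $Q_l$ has only exponents $\ge J/8=2^{l+k-2}$.

Next we bound each coefficient of $Q_l$. For independent standard complex Gaussians $g_\alpha$, the variables $g_\alpha\bar g_{\alpha'}-\mathbf 1\{\alpha=\alpha'\}$ are orthonormal. Hence the entries of all the coefficients of $E$ are mutually orthogonal in $L^2$, and each has second moment at most $1/(\mu b)$. Also, $E$ is independent of $\rho$, and $G_{\ge J}$ is independent of $U_l$. By Parseval's identity, for every $j$,

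$$\mathbb E\|[E\rho]_j\|_F^2\le\frac{d^2}{\mu b}\,\mathbb E\!\int\|\rho\|^2,\qquad\mathbb E\|[G_{\ge J}U_l]_j\|_F^2\le d^2\,\mathbb E\!\int\|U_l\|^2.$$

Using (A.9) and $d\le\mu$, we conclude that

$$\mathbb E\|[Q_l]_j\|_F^2\le Cd\Lambda^22^{-l}\quad\text{for every }j.\tag{A.11}$$

**Definition of $N$ and $R$.** For $f\in(\mathbb C^d)^T$, put

$$f^{(l)}(z)=\sum_{j\in I_l,\ j\le T}\sqrt{j/2^{l+1}}\,f_jz^j.$$

Let $N_if$ be $\sum_l\sqrt{\mu2^{l+1}}\,\mathbf U_{l,i}f^{(l)}$ with exponents above $T$ discarded. By (A.10), all of its exponents are positive, so it lies in the domain of $K$. Let $N=\sum_{i=0}^kN_i$. Since $\mathbf G$ has no negative exponents, $KN=I-R$, where

$$R_{j'j}=\sqrt{j/j'}\,[Q_l]_{j'-j}\qquad(j\in I_l).$$

**Proof of (b).** The block $R_{j'j}$ vanishes unless $2^{l+k-2}\le j'$. By (A.11),

$$\sum_j\mathbb E\|R_{j'j}\|_F^2\le\sum_{l:\ 2^{l+k-2}\le j'}2^l\cdot\frac{2^{l+1}}{j'}\cdot Cd\Lambda^22^{-l}\le Cd\Lambda^22^{-k}.$$

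**Proof of (a).** Fix $i$. By (A.10), each exponent of $N_if$ receives contributions from at most five values of $l$. With $\phi_l(z)=5\mu2^{l+1}\|\mathbf U_{l,i}(z)\|^2$, this gives

$$\|N_if\|^2\le\sum_l\int\phi_l\,\|f^{(l)}\|^2.$$

If $\|f\|=1$, then $\sum_l\int\|f^{(l)}\|^2\le1$, and Jensen's inequality yields

$$\|N_if\|^{2u}\le\sum_l\int\phi_l^u\,\|f^{(l)}\|^2=:f^*\mathcal Mf.$$

By (A.10), the random quadratic form on the right satisfies $\mathbb E\mathcal M\preceq(C\beta_i)^{2u}I$. Summing the last display over $f=Vv$, with $v$ ranging over an orthonormal basis of right singular vectors of $N_iV$, gives

$$\|N_iV\|_{S_{2u}}^{2u}\le\operatorname{tr}(V^*\mathcal MV).$$

Take expectations, and then sum over $i$ by Minkowski's inequality, using $\sum_{i\le k}\beta_i\le2\Lambda$. ∎

### A.5 Proof of Lemma 5.1

**Passing to complex noise.** Put $\mu=\lfloor m/4\rfloor$ and $u=4q$. Take four disjoint groups of $\mu$ columns of $\mathcal W$, and use them as the real and imaginary parts of $\sqrt2\,G$ and $\sqrt2\,G'$. Let $S=V^*KK^*V$, with $V$ as in (7.1).

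For real $v$, (7.1) gives $v^{\mathsf T}Sv\le\frac m{2\mu}v^{\mathsf T}\hat\Sigma v\le4v^{\mathsf T}\hat\Sigma v$. Hence $S\preceq S+\bar S\preceq8\hat\Sigma$, and it suffices to prove that $\mathbb E\operatorname{tr}S^{-q}\le C^qn$.

**Counting small eigenvalues.** For $\tau>0$, let $n_V(\tau)$ be the number of eigenvalues of $V^*KK^*V$ in $[0,\tau]$. Take $N$ and $R$ from Lemma A.5. We claim that, for every isometry $V$,

$$n_V(\tau)\le(4\tau)^u\|NV\|_{S_{2u}}^{2u}+4\|R^*V\|_F^2.\tag{A.12}$$

Let $n_1$ count the singular values of $NV$ above $1/(2\sqrt\tau)$, and let $n_2$ count those of $R^*V$ that are at least $1/2$. The right side of (A.12) is at least $n_1+n_2$.

Suppose that $n_V(\tau)>n_1+n_2$. By counting dimensions, there is a unit vector $v$ such that:

- $\|K^*Vv\|\le\sqrt\tau$;
- $K^*Vv$ is orthogonal to the top $n_1$ left singular vectors of $NV$;
- $v$ is orthogonal to the top $n_2$ right singular vectors of $R^*V$.

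The identity $KN=I-R$ implies that $v=(NV)^*K^*Vv+V^*R^*Vv$. The first term has norm at most $1/2$, and the second has norm less than $1/2$. This contradiction proves (A.12).

**Averaging over symmetries.** For $|\omega|=1$ and a unitary $d\times d$ matrix $O$, let $\Omega=\operatorname{diag}(\omega^jO)_{j\le T}$. Conjugating $KK^*$ by $\Omega$ replaces each coefficient $\mathbf G_j$ by $\bar\omega^jO^*\mathbf G_j$, which preserves the joint law. So $\mathbb En_V(\tau)=\mathbb En_{\Omega V}(\tau)$.

Apply (A.12) to $\Omega V$, and average over Haar-distributed $\omega$ and $O$. The average of $\Omega^*RR^*\Omega$ is block diagonal, with blocks $d^{-1}\operatorname{tr}[(RR^*)_{jj}]\,I_d$. Lemma A.5 therefore gives, for every integer $k\ge2$,

$$\mathbb En_V(\tau)\le n\big[(C\tau)^u\Lambda^{2u}+C\Lambda^22^{-k}\big].$$

**Choosing the depth.** If $c_0$ is large enough, then $m\ge c_0q^2(d+q)$ implies both the hypothesis of Lemma A.5 and $u\varepsilon\le(\log2)/4$. It follows that $\Lambda^2\le\Lambda^{2u}\le2^{k/2}$. For $\tau\le1$, the choice $k=\lceil u\log_2(1/\tau)\rceil+2$ gives

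$$\mathbb En_V(\tau)\le C^u\,n\,\tau^{u/2}=C^{4q}\,n\,\tau^{2q}.$$

In particular, $S$ is invertible almost surely. Using $n_V(\tau)\le n$ for $\tau>1$, we get

$$\mathbb E\operatorname{tr}S^{-q}=\int_0^\infty q\tau^{-q-1}\,\mathbb En_V(\tau)\,\mathrm d\tau\le(C^{4q}+1)\,n.$$

This proves the lemma. ∎

### A.6 Proof of Theorem 5.2

We first bound the fluctuations of $\hat\Sigma$.

**Lemma A.6.** *If the covariates have $d$ sources, then $\mathbb E\|\hat\Sigma-I\|_F^2\le8dn/m$.*

*Proof.* Let $h^a=\mathcal D^{-1/2}Ve_a$ for $a\le n$. Define $L_a:\mathbb R^{dT}\to\mathbb R^T$ by

$$(L_aw)_t=\sum_{j=t}^T\langle h_j^a,w_{j-t+1}\rangle.$$

By (7.1), $\hat\Sigma_{ab}$ is an average of $m$ independent copies of $w^{\mathsf T}L_a^{\mathsf T}L_bw$, with $w$ standard Gaussian. Each copy has variance at most $2\|L_a^{\mathsf T}L_b\|_F^2$. Hence

$$\mathbb E\|\hat\Sigma-I\|_F^2\le\frac2m\|\Psi\|_F^2,\qquad\Psi=\sum_aL_aL_a^{\mathsf T}.$$

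Let $\gamma_{jj'}$ be the trace of the $(j,j')$ block of $VV^{\mathsf T}$. By Cauchy–Schwarz, $\sum_{j,j'}\gamma_{jj'}^2\le d\|VV^{\mathsf T}\|_F^2=dn$. For $s\ge0$,

$$|\Psi_{t,t+s}|=\Big|\sum_{j=t}^{T-s}\frac{\gamma_{j,j+s}}{\sqrt{j(j+s)}}\Big|\le\sum_{j=t}^{T-s}\frac{|\gamma_{j,j+s}|}j.$$

The dual Hardy inequality [HLP52, Theorem 331] states that $\sum_t(\sum_{j\ge t}c_j/j)^2\le4\sum_jc_j^2$ for nonnegative $c_j$. Applying it along each diagonal of the symmetric matrix $\Psi$ gives $\|\Psi\|_F^2\le4dn$. ∎

To prove the theorem, assume $m\ge2c_0d$ and put $q=(m/(2c_0d))^{1/3}\ge1$. Then $c_0q^2(d+q)\le m$, so Lemma 5.1 applies. Let $\tau=1/(2c_1)$. By treating $\lambda\ge\tau$ and $\lambda<\tau$ separately, we see that every $\lambda>0$ satisfies

$$\frac1\lambda=2-\lambda+\frac{(1-\lambda)^2}\lambda\le2-\lambda+\frac1\tau\Big[(1-\lambda)^2+\Big(\frac\tau\lambda\Big)^q\Big].$$

Sum this over the eigenvalues of $\hat\Sigma$ and take expectations. Since $\mathbb E\operatorname{tr}\hat\Sigma=n$, Lemmas 5.1 and A.6 give

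$$\mathbb E\operatorname{tr}\hat\Sigma^{-1}\le n+2c_1n\Big(\frac{8d}m+2^{-q}\Big)\le n\Big(1+\frac{c_2d}m\Big),$$

where we used $2^{-q}\le Cq^{-3}$ and chose $c_2\ge2c_0$ large enough. For $m>c_2d$, the right side is at most $nm/(m-c_2d)$.

Under (G), the expected OLS risk at horizon $T$ equals $\frac{\sigma_\xi^2p}{mT}\mathbb E\operatorname{tr}\hat\Sigma^{-1}$. The theorem follows, since $\Gamma_{T'}\preceq\Gamma_T$. ∎

### A.7 Proof of Theorem 5.3

It suffices to take $T'=T$. Let $Z=(I+\hat\Sigma)^{-1/2}\tilde X^{\mathsf T}\Xi$, which has rank at most $\bar p=\min\{n,p\}$. Then

$$mT\,L(\hat W_{m,T};T)=\operatorname{tr}\big[Z^{\mathsf T}(\hat\Sigma^{-1}+\hat\Sigma^{-2})Z\big]\le\|Z\|^2\,\zeta,$$

where $\zeta$ is the sum of the $\bar p$ largest eigenvalues of $I+2\hat\Sigma^{-2}$. By Hölder's inequality,

$$\zeta\le\bar p+2\bar p^{\,1-1/q}(\operatorname{tr}\hat\Sigma^{-2q})^{1/q}.$$

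Take $c_3=8c_0$, so that Lemma 5.1 applies with exponent $2q$. Since $q\ge2$, Jensen's inequality gives $\|\zeta\|_{L^2}\le C\bar p\,(n/\bar p)^{1/q}$.

By Lemma A.2 and $\log\det(I+\hat\Sigma)\le\operatorname{tr}\hat\Sigma$,

$$\|Z\|^2\le8\sigma_\xi^2\big(p\log5+\tfrac12\operatorname{tr}\hat\Sigma+\mathcal E\big),$$

where $\mathcal E\ge0$ satisfies $\mathbb P(\mathcal E>t)\le e^{-t}$. The variable $\operatorname{tr}\hat\Sigma$ is a nonnegative Gaussian quadratic form with mean $n$, so its second moment is at most $3n^2$. Hence $\|Z\|^2$ has $L^2$ norm at most $C\sigma_\xi^2(n+p)$. The Cauchy–Schwarz inequality and $(n+p)\bar p\le2np$ complete the proof. ∎

## B Analysis for lower bounds

### B.1 A limiting instance

Write $n=kd+n'$ with $0\le n'<d$. Then $k\ge1$ and $kd\ge n/2$. For $c=1,\dots,d$, let $n_c=k+1$ if $c\le n'$, and let $n_c=k$ otherwise. Since $n\le dT$, we have $n_c\le T$. For $\theta>0$, consider

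$$A=\bigoplus_{c=1}^d\operatorname{diag}(\theta,2\theta,\dots,n_c\theta),\qquad B=\bigoplus_{c=1}^d\mathbf 1_{n_c},$$

where $\mathbf 1_{n_c}$ is the all-ones column vector.

The space $\{(H_{T-j}^{\mathsf T}v)_{j\le T}:v\in\mathbb R^n\}$ is spanned by the block vectors $(\zeta_i^{\,j-1}e_c)_{j\le T}$, where $\zeta_i=1/(i\theta)$ and $i\le n_c$. These vectors are linearly independent by the Vandermonde determinant. So $\Gamma_T\succ0$, and the system belongs to $\mathcal P_{n,d}$.

For each $c$, replace the spanning vectors by their successive divided differences in $\zeta$. As $\theta\to\infty$, these converge to the coordinate vectors with indices $(j,c)$ for $j\le n_c$. Since $\mathcal D$ is diagonal, the range of $V$ converges to the span of the first $n$ coordinates of $\mathbb R^{dT}$.

By (7.1), for each fixed $\mathcal W$, the quantity $\operatorname{tr}\hat\Sigma^{-1}$ is a lower semicontinuous function of this range. Fatou's lemma gives

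$$\sup_{\mathcal P_{n,d}}\mathbb E\operatorname{tr}\hat\Sigma^{-1}\ge\mathbb E\operatorname{tr}\Sigma_\infty^{-1},\tag{B.1}$$

where $\Sigma_\infty$ is the leading $n\times n$ submatrix of $m^{-1}\mathcal D^{-1/2}M_{\mathcal W}M_{\mathcal W}^{\mathsf T}\mathcal D^{-1/2}$.

### B.2 Proof of Theorem 6.1

We use the standard fact that, for $M\succ0$, a principal submatrix of $M^{-1}$ dominates the inverse of the corresponding submatrix of $M$.

The leading $d\times d$ block of $m\Sigma_\infty$ is Wishart with $m$ degrees of freedom. If $m\le d+1$, its expected inverse trace is infinite. The first claim then follows from (3.1) and (B.1).

Now let $m\ge d+2$, and run the recursion of Section A.2 on the real series $G=\mathcal W$. Fix $j\le k$ and $y\in\mathbb R^d$. Applying the fact above to the first $j$ blocks, and then the formula for a least-norm solution, gives

$$y^{\mathsf T}(\Sigma_\infty^{-1})_{jj}\,y\ \ge\ mj\cdot\min\big\{\|g\|^2:\ Gg=z^jy+O(z^{j+1})\big\}.$$

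Here $g$ ranges over $\mathbb R^m$-valued polynomials with positive exponents, and $\|g\|^2$ is the sum of the squared norms of the coefficients.

Suppose that $G^{(a)}g=z^iy+O(z^{i+1})$ with $i\ge2$. Then $Y_a[g]_1=0$, so $P_a[g]_1=0$. Thus $g'=(z^{-1}P_a+P_a^\perp)g$ has positive exponents and the same norm as $g$. It satisfies

$$G^{(a+1)}g'=z^{-1}G^{(a)}g=z^{i-1}y+O(z^i).$$

After $j-1$ such steps, we reach a polynomial $\tilde g$ with $\|\tilde g\|=\|g\|$ and $Y_{j-1}[\tilde g]_1=y$. Hence $\|g\|^2\ge y^{\mathsf T}\Delta_{j-1}^{-1}y$.

By Lemma A.3(b), $\Delta_{j-1}$ is a real Wishart matrix with $j(m-d)+d$ degrees of freedom. Its expected inverse is $I_d/(j(m-d)-1)$. Therefore

$$\mathbb E\operatorname{tr}(\Sigma_\infty^{-1})_{jj}\ge\frac{mjd}{j(m-d)-1}\ge\frac{md}{m-d}\qquad(j\le k).$$

Since $\mathbb E\Sigma_\infty=I$, Jensen's inequality shows that each of the remaining $n'$ diagonal entries of $\Sigma_\infty^{-1}$ has expectation at least one. Adding the contributions,

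$$\mathbb E\operatorname{tr}\Sigma_\infty^{-1}\ge n+kd\cdot\frac d{m-d}\ge n\Big(1+\frac{d/2}{m-d/2}\Big)=\frac{nm}{m-d/2}.$$

If $d$ divides $n$, then $kd=n$, and the first of these bounds equals $nm/(m-d)$. Combining this with (3.1) and (B.1) proves the theorem. ∎
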